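\documentclass[11pt,reqno]{amsart}
\usepackage[a4paper,margin=2.8cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}

\newcommand\C{\mathbb{C}}
\newcommand\R{\mathbb{R}}
\newcommand\Co{\mathcal{C}^0}
\newcommand\wt{\widetilde}
\newcommand\wh{\widehat}
\DeclareMathOperator\dist{dist}
\DeclareMathOperator\Res{Res}
\DeclareMathOperator\re{Re}
\renewcommand\epsilon{\varepsilon}
\renewcommand\ge{\geqslant}
\renewcommand\le{\leqslant}
\renewcommand\phi{\varphi}
\renewcommand\theta{\vartheta}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{Thm}[equation]{Theorem}
\newtheorem{Prop}[equation]{Proposition}
\newtheorem{Cor}[equation]{Corollary}
\newtheorem{Lemma}[equation]{Lemma}
\newtheorem*{Thm*}{Theorem}
\theoremstyle{definition}
\newtheorem{Def}[equation]{Definition}
\newtheorem{Remark}[equation]{Remark}

\begin{document}
\title{Logarithmic degree bounds for positive piecewise polynomials}
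\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The known degree bounds for denominator-free certificates of positivity grow like a power of the condition number $\kappa=\max F/\min F$. We show that a positive piecewise polynomial on a $2$-dimensional simplicial complex has a certificate of degree $O(\log\kappa)$ on a subdivision with $O(\log\kappa)$ simplices, and that the resulting size is optimal. Non-negative functions with arbitrary zeros also have certificates, of size polynomial in the length of the input. Both results fail in dimension three or more.
\end{abstract}

\maketitle

\section*{Introduction}

Let $\Delta$ be a finite simplicial complex and $\Co(\Delta)$ its algebra of continuous piecewise polynomials. Billera \cite{Bil} described this algebra in terms of the \emph{tent functions} $T_v$, where $T_v$ is linear on each simplex, equal to $1$ at the vertex $v$ and $0$ at the other vertices. For a simplex $\tau$, possibly empty, put $T_\tau=\prod_{v\in\tau}T_v$. A \emph{certificate of degree $D$} for $F\in\Co(\Delta)$ is an identity
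\[
F=\sum_\tau S_\tau T_\tau ,
\]
where the $S_\tau$ are sums of squares in $\Co(\Delta)$ and all terms have degree at most $D$.

Plaumann \cite{Pl} deduced from Putinar's theorem that every strictly positive $F$ has a certificate. For $\dim\Delta=1$, he proved that every non-negative $F$ has one, with an explicit degree bound. He also pointed out that bounds in terms of $\deg(F)$ and $\Delta$ are impossible for $\dim\Delta\ge2$, by a theorem of Scheiderer \cite{Sch05}. The bounds that do exist involve the \emph{condition number}
\[
\kappa=\kappa(F)=\max F/\min F .
\]
For a general archimedean quadratic module, the optimal order $\kappa^{1/2}\log^2\kappa$ was recently found in \cite{B+} and \cite{ZG}. For a simplex, the bound $O(\kappa^{1/4})$ is announced in \cite{B+}. Such bounds are exponential in the number of digits of the coefficients of $F$.

Piecewise polynomials offer a further possibility: $F$ also lies in $\Co(\Gamma)$ for every subdivision $\Gamma$ of $\Delta$, and one may look for a certificate there. We show that this gives an exponential improvement in dimension two (Thm.~\ref{thm:pos}). Throughout, $C$ and $c$ denote positive absolute constants, which may change from one occurrence to the next.

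\begin{Thm*}
Let $\dim\Delta\le2$, let $F\in\Co(\Delta)$ be strictly positive of degree at most $d$, and put $L=d+\log\kappa(F)$. Then $F$ has a certificate of degree at most $CL$ on a subdivision in which each triangle of $\Delta$ is divided into at most $Cd^2L$ triangles.
\end{Thm*}

\noindent The method also applies to functions with zeros. It yields an effective counterpart of Plaumann's theorem for all $2$-dimensional complexes (Thm.~\ref{thm:nonneg}):

\begin{Thm*}
Let $\Delta$ have dimension at most $2$ and $m$ simplices. Every non-negative $F\in\Co(\Delta)$ of degree at most $d$ has a certificate of degree at most $Cd^2$ on some subdivision. If $F$ has integer coefficients of bit length $\beta$, then it has a certificate for which the degree and the number of simplices are both bounded by a polynomial in $m$, $d$ and $\beta$.
\end{Thm*}

\noindent Finally, we prove that the first theorem is sharp and that neither theorem extends to higher dimensions (Section~\ref{sec:lower}). Here $D$ is the degree of an arbitrary certificate for $F$ on an arbitrary subdivision with $N$ simplices.

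\begin{Thm*}
If $\dim\Delta=2$, there are strictly positive $F\in\Co(\Delta)$ of degree $6$, with $\kappa$ arbitrarily large, for which necessarily $ND^2\ge c\log^3\kappa$. If one of $N$ and $D$ is kept bounded, the other must grow like a power of $\kappa$.

If $\dim\Delta\ge3$, there are strictly positive $F\in\Co(\Delta)$ of degree $18$, with $\kappa$ arbitrarily large, for which necessarily $N^3D\ge c\kappa^{1/6}$. There is also a non-negative $F\in\Co(\Delta)$ without a certificate on any subdivision.
\end{Thm*}

In dimension two, $n=ND^2$ is the natural measure of size: up to a constant, it is the number of coefficients of a piecewise polynomial of degree $D$. For fixed $\Delta$ and $d\ge6$, the optimal worst-case size is therefore of exact order $\log^3\kappa$. Equivalently, certificates of size $n$ determine $\min F$ up to an error of $\exp(-\Theta(n^{1/3}))$ times $\max F-\min F$ in the worst case. The same rate is familiar from the $hp$-version of the finite element method in the plane \cite{GB}.

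\smallskip
On a single triangle, every non-negative polynomial has a certificate, by Scheiderer \cite{Sch06}, but this comes with no bound on its size. Without subdivision, the failure in dimension three is also due to him \cite{Sch00}. Subdivision is well established for certificates in the Bernstein basis. Boudaoud, Caruso and Roy \cite{BCR} used it to obtain polynomial size in one variable. In several variables, the bounds of Leroy \cite{Le} are again powers of $\kappa$, and Sloth \cite{Sl} gave a non-negative polynomial with no such certificate. Ahmadi, Dash, Hua and Stellato \cite{ADHS} combine subdivision with sums of squares of fixed degree. Bach and Rudi \cite{BR} obtain exponential convergence for trigonometric polynomials with a non-degenerate minimum. We make no assumption on the minima.

Our upper bounds start from the idea in Marshall's proof of the strip theorem \cite{Ma}: subtract a margin, factor with respect to one variable with coefficients analytic in the other, and approximate. We do this on intervals that shrink geometrically towards the zeros of a discriminant, as in Yomdin's analytic parametrizations \cite{Yo}. Truncating an analytic certificate and absorbing the error is also a step in \cite{ZG}. The use of classical polynomial inequalities for lower degree bounds goes back to Stengle \cite{St}.

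\section{Preliminaries}\label{sec:prelim}

All simplicial complexes are finite, and we identify a complex with the union of its simplices. A \emph{subdivision} of $\Delta$ is a complex with the same underlying set, each of whose simplices lies in a simplex of $\Delta$. The letters $d$ and $D$ denote positive integers, and $\|p\|$ is the sum of the absolute values of the coefficients of a polynomial $p$.

We say that $F\in\Co(\Gamma)$ has \emph{degree} at most $D$ if this holds on every simplex. Degree $0$ is reserved for constants. On each simplex, $F$ is then a unique form of degree $D$ in the barycentric coordinates, and these forms agree on common faces. Hence there is a unique expansion
\begin{equation}\label{eq:BB}
F=\sum_{|\alpha|=D}c_\alpha T^\alpha
\end{equation}
in the monomials $T^\alpha=\prod_vT_v^{\alpha_v}$ whose support spans a simplex. We call the $c_\alpha$ the \emph{coefficients} of $F$ in degree $D$.

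\begin{Def}
Let $P_D(\Gamma)$ be the cone of all finite sums of functions $T_\tau G^2$ with $G\in\Co(\Gamma)$ and $|\tau|+2\deg(G)\le D$, where $|\tau|$ is the number of vertices of $\tau$.
\end{Def}

A non-negative function of degree $1$ is a non-negative combination of tent functions. So $P_D(\Gamma)$ contains every product $\ell_1\cdots\ell_rG^2$ with such functions $\ell_i$ and $r+2\deg(G)\le D$. It follows that $P_D\cdot P_E\subset P_{D+E}$, and that certificates pass to subdivisions and subcomplexes. If $K$ is a subcomplex of $\Gamma$, every element of $P_D(K)$ extends to one of $P_D(\Gamma)$: expand each $G$ as in \eqref{eq:BB} and read the result on $\Gamma$.

\begin{Lemma}\label{lem:const}
There is an absolute constant $B\ge2$ with the following properties. Let $\dim\Gamma\le2$ and let $F\in\Co(\Gamma)$ have degree at most $D$. Then $|c_\alpha|\le B^D\max|F|$. If $|F-\lambda|\le\lambda B^{-D}$ on $\Gamma$ for a constant $\lambda>0$, then all $c_\alpha$ are non-negative, so that $F\in P_D(\Gamma)$.
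\end{Lemma}

\begin{proof}
The standard triangle contains $[0,\frac12]^2$. Expand $F$ on this square in products of Chebyshev polynomials. The coefficients are at most $4\max|F|$, and passing to monomials and homogenizing costs a factor $C^D$. Edges are treated in the same way. The second claim follows from the first, because all coefficients of $1=(\sum_vT_v)^D$ are at least $1$.
\end{proof}

\begin{Lemma}\label{lem:local}
Let $K_1,\dots,K_r$ be subcomplexes of $\Gamma$ whose interiors in $\Gamma$ cover $\Gamma$. If $F\in\Co(\Gamma)$ and $F|_{K_j}\in P_D(K_j)$ for all $j$, then $F\in P_{D+1}(\Gamma)$.
\end{Lemma}

\begin{proof}
A vertex $v$ lies in the interior of some $K_j$, which then contains all simplices through $v$. Let $F_v\in P_D(\Gamma)$ extend $F|_{K_j}$. Then $F=\sum_vT_vF=\sum_vT_vF_v$.
\end{proof}

The theorem of Luk\'acs \cite[Thm.~1.21.1]{Sz} says that a polynomial of degree at most $2n+1$ which is non-negative on $[0,1]$ equals $xa^2+(1-x)b^2$, with $a,b\in\R[x]$ of degree at most $n$. It gives the following version of Plaumann's theorem, with a bound that is independent of the complex.

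\begin{Prop}\label{prop:graph}
Let $\dim\Delta\le1$ and let $F\in\Co(\Delta)$ be non-negative of degree at most $d$. Then $F=\sum_vT_vG_v^2$ with $\deg(G_v)\le d/2$. In particular, $F\in P_{d+1}(\Delta)$.
\end{Prop}

\begin{proof}
On an edge with vertices $v,w$, write $F=T_va_{vw}^2+T_wa_{wv}^2$, choosing the signs such that $a_{vw}(v)=\sqrt{F(v)}$ and $a_{wv}(w)=\sqrt{F(w)}$. For fixed $v$, the $a_{vw}$ define a continuous function on the star of $v$. Let $G_v$ be its extension by \eqref{eq:BB}. If $v$ is isolated, take $G_v=\sqrt{F(v)}$.
\end{proof}

Our subdivisions will come from the following partitions of the unit interval.

\begin{Lemma}\label{lem:grid}
Let $Z\subset\C$ be finite and non-empty, let $0<\mu,\theta\le\frac12$, and put $\varrho(x)=\max\{\dist(x,Z),\mu\}$. There are points $0=x_0<\dots<x_J=1$ with $J\le C\theta^{-1}|Z|\log(1/\mu)$ such that
\[
I_j:=[x_{j-1},x_{j+1}]\subset[x_j-\theta\varrho(x_j),\,x_j+\theta\varrho(x_j)]
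\]
for all $j$, where $x_{-1}=0$ and $x_{J+1}=1$.
\end{Lemma}

\begin{proof}
Put $x_{j+1}=\min\{1,x_j+\theta\varrho(x_j)/2\}$. Since $\varrho$ is $1$-Lipschitz, it lies between $\varrho(x_j)/2$ and $2\varrho(x_j)$ on $[x_j,x_{j+1}]$. This gives the inclusions. Moreover, each step but the last contributes at least $\theta/4$ to $\int_0^1dx/\varrho(x)\le|Z|(2+2\log(1/\mu))$.
\end{proof}

We also need a version of Luk\'acs's theorem with a holomorphic parameter. For $g\in\R[s,y]$ of degree $n$ in $y$, put
\[
R_g(s)=g(s,0)\,g(s,1)\,\Res_y(g,\partial_yg),
\]
where the last factor is omitted if $n=0$. If $g$ has degree at most $d$ in each variable, then $\deg(R_g)\le3d^2$.

\begin{Lemma}\label{lem:factor}
Let $U\subset\C$ be an open disc around $0$. Assume that $R_g$ has no zero in $U\setminus\{0\}$, and that $g(s,y)>0$ for all real $s\in U\setminus\{0\}$ and $y\in[0,1]$. Let $\gamma$ be holomorphic on $U$ with $\gamma(s)^2=g(s,0)$. Then there are polynomials $a_1,a_2,a_3$ in $y$ of degree at most $n$, with coefficients holomorphic on $U$, such that
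\begin{enumerate}
\item $g=|a_1|^2+y|a_2|^2+y(1-y)|a_3|^2$ for real $s$ and $y$;
\item $a_1(s,0)=\gamma(s)$;
\item $\|a_l(s,\cdot)\|\le8^n\|g(s,\cdot)\|/|\gamma(s)|$ for $s\in U\setminus\{0\}$ and $l=1,2,3$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Let $Q(s,Y)=(1+Y^2)^ng\bigl(s,Y^2/(1+Y^2)\bigr)$. For $s\ne0$, the polynomial $g(s,\cdot)$ has $n$ distinct roots, different from $0$ and $1$. So $Q(s,\cdot)$ has degree $2n$ and $2n$ distinct non-zero roots, none of which is real if $s$ is real. Thus $X=\{(s,\zeta)\ |\ s\in U\setminus\{0\},\ Q(s,\zeta)=0\}$ is an unramified cover of the punctured disc without real points.

Each component of $X$ is a punctured disc with a coordinate $t$ such that $s=t^k$. If complex conjugation preserved this component, it would act as $t\mapsto\omega\bar t$ with $\omega^k=1$ and would have fixed points. So the components come in conjugate pairs. Let $X^+$ consist of one component from each pair, and put
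\[
q(s,Y)=\gamma(s)\prod_{(s,\zeta)\in X^+}(1-Y/\zeta).
\]
This has degree $n$ in $Y$, is holomorphic for $s\ne0$, and satisfies $|q|^2=Q$ for real $s\neq 0$ and real $Y$. Landau's inequality states that $|Q(s,0)|\prod_\zeta\max\{1,|\zeta|^{-1}\}\le\|Q(s,\cdot)\|$, with the product taken over all roots. Hence
\[
\|q(s,\cdot)\|\le2^n\|Q(s,\cdot)\|/|\gamma(s)|\le4^n\|g(s,\cdot)\|/|\gamma(s)|.
\]
The coefficients of $q$ are therefore meromorphic at $0$. They are bounded near $0$ on the real axis, since $|q|^2=Q$, so they are holomorphic.

Write $q=q_0(Y^2)+Yq_1(Y^2)$. Since $Q$ is even in $Y$, we have $Q=|q_0|^2+Y^2|q_1|^2$. Substituting $Y^2=y/z$ with $z=1-y$ gives
\[
g=z^n|q_0(y/z)|^2+yz^{n-1}|q_1(y/z)|^2 .
\]
For even $n$, take $a_1=z^{n/2}q_0(y/z)$, $a_2=0$ and $a_3=z^{n/2-1}q_1(y/z)$. For odd $n$, use $z=z^2+yz$ and take $a_3=z^{(n-1)/2}q_0(y/z)$, $a_1=za_3$ and $a_2=z^{(n-1)/2}q_1(y/z)$.
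\end{proof}

\section{Positivity after subdivision}\label{sec:pos}

We prove the first theorem with a parameter $\Lambda$ that trades degree against the number of triangles. The version in the introduction is the case $\Lambda=2$.

\begin{Thm}\label{thm:pos}
Let $\dim\Delta\le2$, let $F\in\Co(\Delta)$ be strictly positive of degree at most $d$, and put $L=d+\log\kappa(F)$. For every $\Lambda\ge2$, there is a subdivision $\Gamma$ with
\[
F\in P_D(\Gamma),\qquad D\le C\Bigl(d+\frac L{\log\Lambda}\Bigr),
\]
in which no edge of $\Delta$ is divided and each triangle of $\Delta$ is divided into at most $C\Lambda d^2L$ triangles.
\end{Thm}

\begin{proof}
Assume that $\max F=1$, and put $\epsilon=\min F$. Let $\theta=1/(2\Lambda B^2)$ and $\mu=\epsilon C_1^{-d}$, where $C_1\ge10$ is a sufficiently large absolute constant. Then $\log(1/\mu)\le CL$. For a triangle $\sigma$ of $\Delta$, let $\sigma_\mu\subset\sigma$ be the triangle on which all three barycentric coordinates are at least $\mu$. We construct certificates on a collar of the $1$-skeleton and on strips in each $\sigma_\mu$.

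\smallskip\emph{The collar.}
Let $K_0$ be obtained from $\Delta$ by removing the interiors of all $\sigma_{2\mu}$. Apply Prop.~\ref{prop:graph} to $F-\epsilon/2$ on the $1$-skeleton, and read the resulting expression $G=\sum_vT_vG_v^2$ on $\Delta$. On the half of an edge next to $v$ we have $G_v^2\le2$. By Lemma~\ref{lem:const} and a change of coordinates, the coefficients of $G_v$ are at most $C^d$. The same then holds for $F-G$. Since $F-G=\epsilon/2$ on the $1$-skeleton, we get $|F-G-\epsilon/2|\le C^d\mu$ on $K_0$. For large $C_1$, Lemma~\ref{lem:const} applies to $F-G$. Thus $F\in P_{d+1}(K_0)$ for every triangulation of $K_0$ compatible with $\Delta$.

\smallskip\emph{The strips.}
Fix a triangle $\sigma$ with tent functions $T_1,T_2,T_3$. Put $x=T_1$, $u=T_2$, and write $F|_\sigma=f(x,u)$, so that $\|f\|\le C^d$. Let
\[
g(x,y)=f\bigl(x,(1-x)y\bigr)-\lambda,\qquad \epsilon/4\le\lambda\le\epsilon/2 .
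\]
Then $g\ge\epsilon/2$ on $[0,1]^2$. A non-constant polynomial in $y$ over $\R(x)$ has finitely many critical values, so we can choose $\lambda$ such that $R_g\ne0$. Let $Z$ consist of $1$ and the complex zeros of $R_g$. Lemma~\ref{lem:grid} gives points $x_j$ and intervals $I_j$, with $J\le C\Lambda d^2L$. We claim that $F$ has a certificate of the required degree on every triangulation of
\[
K_{\sigma,j}=\sigma_\mu\cap\{x\in I_j\}.
\]
We may assume that this set is non-empty. Put $r=\dist(x_j,Z)$.

Suppose first that $r\le\mu$. On $K_{\sigma,j}$ we have $|x-x_j|\le\mu$ and $T_3\ge\mu$, hence $0<u\le1-x_j$. By Luk\'acs's theorem on $[0,1-x_j]$, the function $f(x_j,u)-\lambda$ lies in $P_{d+1}(K_{\sigma,j})$. The remainder $\lambda+f(x,u)-f(x_j,u)$ differs from $\lambda$ by at most $C^d\mu$, so it is covered by Lemma~\ref{lem:const} for large $C_1$.

Now suppose that $r>\mu$. The polynomial $g(x,0)$ has degree at most $d$ and no zero in the disc $|x-x_j|<r$. So it has a holomorphic square root $\gamma$ there, and $|\gamma|^2\ge2^{-d}\epsilon/2$ for $|x-x_j|\le r/2$. As $x$ moves along the real diameter of this disc, the roots of $g(x,\cdot)$ remain simple and avoid $0$ and $1$. Their number in $[0,1]$ is thus constant, so $g>0$ for these $x$ and all $y\in[0,1]$. We apply Lemma~\ref{lem:factor} with $s=x-x_j$ and put
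\[
A_l(x,u)=(1-x)^{-(l-1)/2}\,a_l\Bigl(x-x_j,\frac u{1-x}\Bigr),\qquad l=1,2,3 .
\]
These are polynomials of degree at most $d$ in $u$, with coefficients holomorphic in the disc, and on $K_{\sigma,j}$ we have
\[
F-\lambda=|A_1|^2+T_2|A_2|^2+T_2T_3|A_3|^2 .
\]

Since $1\in Z$, we have $\mu<r\le1-x_j$. Hence $0\le u\le2(1-x_j)$ on $K_{\sigma,j}$. For such $u$ and complex $x$ with $|x-x_j|\le r/2$, we get $|u/(1-x)|\le4$ and $|1-x|\ge\mu/2$. By Lemma~\ref{lem:factor}(3), it follows that $|A_l(x,u)|\le e^{CL}$. Let $\wh A_l$ be the Taylor polynomial of $A_l$ in $x-x_j$ of degree less than $\nu$. On $K_{\sigma,j}$ we have $|x-x_j|\le\theta r$, so Cauchy's estimates give $|A_l-\wh A_l|\le e^{CL}(2\theta)^\nu$. Therefore
\[
\wh F=|\wh A_1|^2+T_2|\wh A_2|^2+T_2T_3|\wh A_3|^2\in P_{2\nu+2d}(K_{\sigma,j})
\]
satisfies
\[
B^{2\nu+2d}\,|F-\wh F-\lambda|\le e^{CL}(2\theta B^2)^\nu=e^{CL}\Lambda^{-\nu}.
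\]
This is at most $\lambda$ for some $\nu\le1+CL/\log\Lambda$. Then $F-\wh F\in P_{2\nu+2d}(K_{\sigma,j})$ by Lemma~\ref{lem:const}, which proves the claim.

\smallskip\emph{The subdivision.}
In each $\sigma$, draw the boundaries of $\sigma_\mu$ and $\sigma_{2\mu}$ and the segments $\sigma_\mu\cap\{x=x_j\}$. This plane graph has at most $CJ$ vertices, and it extends to a triangulation of $\sigma$ whose only further vertices are those of $\sigma$. The sets $K_0$ and $K_{\sigma,j}$ are subcomplexes of the resulting subdivision, and their interiors cover $\Delta$. Now apply Lemma~\ref{lem:local}.
\end{proof}

\section{Non-negativity after subdivision}\label{sec:nonneg}

\begin{Thm}\label{thm:nonneg}
Let $\Delta$ have dimension at most $2$ and $m$ simplices, and let $F\in\Co(\Delta)$ be non-negative of degree at most $d$.
\begin{enumerate}
\item There is a subdivision $\Gamma$ with $F\in P_D(\Gamma)$ for some $D\le Cd^2$.
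\item Suppose that the coefficients of $F$ in degree $d$ are integers of absolute value at most $2^\beta$, where $\beta\ge1$. Then there is a subdivision $\Gamma$ with $N$ simplices such that $F\in P_D(\Gamma)$, where $N,D\le(2md\beta)^C$.
\end{enumerate}
\end{Thm}

There is no longer a constant margin, and curves of zeros may cross the edges of $\Delta$. We therefore treat all triangles through an edge simultaneously, using Lemma~\ref{lem:factor}(2) to make the squares match.

The two parts are proved together. In the situation of (2), a quantity is called \emph{moderate} if it is at most $(2md\beta)^C$, and $M$ stands for varying numbers $\ge1$ with moderate logarithm. In the situation of (1), $M$ is just a finite constant. We use the following standard facts about rational polynomials in one or two variables of moderate degree and bit length (see \cite[Ch.~8 and 10]{BPR} and \cite[\S1.6]{BG}). Their resultants, the minors of their Sylvester matrices, their suitably normalized rational factors, and products of a moderate number of them are again of this kind. Distinct complex roots of such a polynomial in one variable have distance at least $1/M$.

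\begin{Def}
A \emph{book} in $\Delta$ is a union of $k\ge1$ parallelograms
\[
\{p+xw+yw_i\ |\ 0\le x,y\le2\},\qquad i=1,\dots,k,
\]
called \emph{pages}, which lie in distinct triangles of $\Delta$ and meet only along $y=0$. A closed interval $I\subset[0,1]$ is \emph{$D$-good} if $F|_K\in P_D(K)$ for every complex $K\subset\{x\in I,\ y\le1\}$ each of whose simplices lies in a page.
\end{Def}

\begin{Prop}\label{prop:book}
Let a book in $\Delta$ be given.
\begin{enumerate}
\item The interval $[0,1]$ is covered by the relative interiors in $[0,1]$ of finitely many $D$-good intervals, with $D\le Cd^2$.
\item In the situation of Thm.~\ref{thm:nonneg}(2), assume that the corners of the pages have rational barycentric coordinates of moderate bit length. Then there is such a covering in which $D$ and the number of intervals are moderate.
\end{enumerate}
\end{Prop}

\begin{proof}
Let $f_i(x,y)$ be the restriction of $F$ to the $i$-th page, and $\phi(x)=f_i(x,0)$. Let $y_i$ be the function equal to $y$ on the $i$-th page and to $0$ on the others. If a polynomial has a certificate on the part of $K$ in the $i$-th page, then its product with $y_i$ has one on $K$, since certificates extend from subcomplexes.

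If $\phi=0$, then $F$ is a sum of terms $y_i^{e_i}f_i'$ with $e_i\ge1$, where $f_i'$ is non-negative on the $i$-th page and $f_i'(x,0)\ne0$. It then suffices to treat each $f_i'$ on its own page and to take a common refinement of the coverings. This needs at most a constant times the total number of intervals. So we assume $\phi\ne0$.

\smallskip\emph{Step 1: The margin.}
Write $f_i=h_i^2g_i$ with $g_i$ square-free. Then $g_i\ge0$ on $[0,2]^2$. The polynomial $g_i$ is not divisible by $y$, as $\phi\ne0$. Nor is it divisible by $y-1$, as it does not change sign. Hence $R_{g_i}\ne0$. Let $H$ be the least common multiple of the $h_i(x,0)$. Then $H^2$ divides $\phi$. Put $\psi=\phi/H^2$ and $u_i=H/h_i(x,0)$, so that
\[
g_i(x,0)=u_i^2\psi .
\]
Let $\Theta\in\R[x]$ be the square of the least common multiple of the $R_{g_i}$. Its zeros have multiplicity at most $6d^2$.

Fix $x\in[0,2]$ and let $y_0$ minimize $g_i(x,\cdot)$ on $[0,1]$. If $y_0$ can be taken to be $0$ or $1$, then $g_i(x,y_0)$ is one of the factors defining $R_{g_i}(x)$. Otherwise $\partial_yg_i(x,y_0)=0$, and we use that the resultant is a combination of $g_i$ and $\partial_yg_i$ whose coefficients come from minors of the Sylvester matrix. In both cases, $|R_{g_i}(x)|\le Mg_i(x,y_0)$. So there is a rational $\epsilon>0$ such that
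\[
\wt g_i:=g_i-\epsilon\Theta\cdot(u_i^2+y)\ \ge\ g_i/2\qquad\text{on }[0,2]\times[0,1]
\]
for all $i$, and $\wt g_i>0$ there whenever $\Theta(x)\ne0$.

We can also arrange that $R_{\wt g_i}\ne0$. This is automatic if $\deg_y(g_i)\le1$. Otherwise the resultant is a polynomial of degree less than $2d$ in $\epsilon$ that does not vanish at $\epsilon=0$. So at most $2dk$ values have to be avoided, and in (2) we can take $\epsilon$ of moderate bit length. Note that $\wt g_i(x,0)=u_i^2\wt\psi$ with $\wt\psi=\psi-\epsilon\Theta$. Let $Z$ be the set of complex zeros of $x(x-1)(x-2)\,\Theta\prod_iR_{\wt g_i}$.

\smallskip\emph{Step 2: Factoring and truncating.}
Let $x_*\in[0,1]$, $t=x-x_*$ and $r=\dist(x_*,Z\setminus\{x_*\})\le1$. In (2), we assume that $r\ge1/M$. If $x_*>0$, put $s=t$ and $U=\{|s|<r\}$. If $x_*=0$, put $x=s^2$ and $U=\{|s|<\sqrt r\}$. In both cases, real points of $U$ correspond to points $x\in[0,2]$.

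As a function of $s$, the polynomial $\wt\psi$ has no zero in $U\setminus\{0\}$ and is positive at the real points of this set. So it has a holomorphic square root $\xi$ on $U$, real on the real axis. Apply Lemma~\ref{lem:factor} to $\wt g_i$ with $\gamma=u_i\xi$, and write the resulting functions as $a_{i1}=u_i\xi+yb_i$, $a_{i2}$, $a_{i3}$. For real $s$ and $y$, we get
\[
\wt g_i=u_i^2\xi^2+y\Phi_i,\qquad
\Phi_i=2u_i\xi\re(b_i)+y|b_i|^2+|a_{i2}|^2+(1-y)|a_{i3}|^2 .
\]
In particular, $\Phi_i=(g_i-g_i(x,0))/y-\epsilon\Theta$ is a polynomial. On the circle of half the radius of $U$, the point $x$ has distance at least $r/4$ from $Z$, so $|\wt g_i(x,0)|\ge1/M$. By Lemma~\ref{lem:factor}(3) and the maximum principle, $\xi$ and the coefficients of $b_i,a_{i2},a_{i3}$ are bounded by $M$ inside this circle.

Replace these functions by their Taylor polynomials in $s$ of degree less than $2\nu$, indicated by a hat. Let $\wh\Phi_i$ be formed from them in the same way as $\Phi_i$, and put
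\begin{gather*}
\wh g_i=u_i^2\wh\xi^{\,2}+y\wh\Phi_i=|u_i\wh\xi+y\wh b_i|^2+y|\wh a_{i2}|^2+y(1-y)|\wh a_{i3}|^2,\\
E_0=\xi^2-\wh\xi^{\,2},\qquad E_i=\Phi_i-\wh\Phi_i\quad(i=1,\dots,k).
\end{gather*}
If $x=s^2$, replace $\wh g_i$ and $E_0,\dots,E_k$ by their even parts in $s$. In both cases these are now polynomials in $x$ and $y$, and $E_0$ does not involve $y$. Cauchy's estimates give
\begin{equation}\label{eq:E}
|E_i|\le M(4|t|/r)^\nu\qquad\text{for }|t|\le r/16,\ x\ge0,\ 0\le y\le1 .
\end{equation}
Put $\rho_i=\epsilon\Theta+E_i$ for $i=0,\dots,k$. The term $\epsilon\Theta$ cancels against the one in $\xi^2$ or $\Phi_i$, so $\deg(\rho_i)\le4\nu+Cd$. We have $g_i=\wh g_i+u_i^2\rho_0+y\rho_i$. Writing functions on the book page by page, this means
\begin{equation}\label{eq:split}
F=(h_i^2\wh g_i)_i+(h_iu_i)_i^2\,\rho_0+\sum_{i=1}^ky_ih_i^2\rho_i .
\end{equation}

For $y=0$, the polynomials $h_iu_i$ and $h_i(u_i\wh\xi+y\wh b_i)$ restrict to $H$ and $H\wh\xi$, independently of $i$. So they define continuous functions on the book. The other terms of $\wh g_i$ carry a factor $y$. Hence the first summand in \eqref{eq:split} has a certificate of degree $4\nu+Cd$. If $x=s^2$, we use here that the even part of $|p_0(x,y)+sp_1(x,y)|^2$ is $|p_0|^2+x|p_1|^2$, and that the matching along $y=0$ holds for $p_0$ and $p_1$ separately. It remains to find certificates for the $\rho_i$.

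\smallskip\emph{Step 3: Absorbing the error.}
Write $\Theta=t^{2e}\Theta_0$ with $\Theta_0(x_*)>0$ and $2e\le6d^2$. Let $\nu>6d^2$. By \eqref{eq:E}, $E_i$ is divisible by $t^\nu$, so that
\[
\rho_i=t^{2e}(\epsilon\Theta_0+E_i')
\]
for a polynomial $E_i'$ that vanishes for $t=0$.

For (1), take $\nu=6d^2+1$. Then $\epsilon\Theta_0+E_i'$ has degree at most $Cd^2$ and equals a positive constant for $t=0$. By Lemma~\ref{lem:const}, a sufficiently small neighbourhood of $x_*$ in $[0,1]$ is $Cd^2$-good. The claim follows by compactness.

For (2), put $\theta=B^{-4}/8$ and $I(x_*)=\{x\in[0,1]\ |\ |t|\le\theta r\}$. The zeros of $\Theta_0$ have distance at least $r/2$ from $I(x_*)$, so the minimum $\lambda$ of $\epsilon\Theta_0$ on this interval is at least $1/M$. If $\nu\ge\deg(\Theta)$, then $\deg(E_i')\le4\nu+Cd$, and for $x\in I(x_*)$ the estimate \eqref{eq:E} gives
\[
B^{4\nu+Cd}|E_i'|\le B^{4\nu+Cd}M(4/r)^{2e}(4\theta)^{\nu-2e}\le M2^{-\nu},
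\]
with $M$ independent of $\nu$. For a moderate $\nu$, this is at most $\lambda$. Then $\lambda+E_i'$ has a certificate by Lemma~\ref{lem:const}, and $\epsilon\Theta_0-\lambda$ has one by Luk\'acs's theorem. So $I(x_*)$ is $D$-good for a moderate $D$.

Finally, let $\omega\ge1/M$ be the least distance between distinct points of $Z$. Apply Lemma~\ref{lem:grid} with $\mu=\theta\omega/2$, obtaining a moderate number of intervals $I_j$. If $\dist(x_j,Z)>\mu$, then $I_j\subset I(x_j)$. Otherwise $|x_j-\zeta|\le\mu$ for some $\zeta\in Z$. Since $Z$ contains $0$, $1$ and $\bar\zeta$, and $2\mu<\omega$, we must have $\zeta\in[0,1]$. Then $I_j\subset I(\zeta)$, because $r\ge\omega$ for $x_*=\zeta$. In both cases the centre satisfies $r\ge1/M$, so every $I_j$ is $D$-good.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:nonneg}]
It suffices to cover $\Delta$ by the interiors of finitely many complexes $K$, with simplices contained in simplices of $\Delta$, on which $F$ has certificates of the required degree. In (2), their total number of simplices has to be moderate. Indeed, draw all their edges, mark all vertices and crossings, and triangulate each triangle of $\Delta$ using the marked points in it. This gives a common refinement, of moderate size in (2), to which Lemma~\ref{lem:local} applies.

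\smallskip\emph{Points other than vertices.}
An edge that lies in no triangle is covered by Prop.~\ref{prop:graph}. Let an edge $vv'$ lie in triangles with third vertices $v_1,\dots,v_k$. Consider the books with $p$ on this edge, $w=\eta(v'-v)$ and $w_i=\eta(v_i-p)$, for small $\eta>0$. Their subsets $\{0<x<1,\ y<1\}$ are open in $\Delta$. Those with $p=v$ and $\eta=\frac14$, taken over all edges through $v$, cover a punctured neighbourhood of $v$ in each triangle. By compactness, the rest of a triangle, apart from its vertices, is covered by finitely many such sets and by the open unit squares of one-page books in its interior. One fixed pattern of rational barycentric coordinates serves for all edges and triangles. Prop.~\ref{prop:book} now provides the complexes $K=\{x\in I,\ y\le1\}$, with each page cut along a diagonal.

\smallskip\emph{Vertices.}
If $F(v)>0$, then Lemma~\ref{lem:const} applies on a small star around $v$. Let $F(v)=0$. In each triangle $\sigma$ through $v$, we choose two rays from $v$ through the interior of $\sigma$, with directions $w$ and $w'$. If $F|_\sigma=0$, any two will do. Otherwise let $f_n$ be the homogeneous part of lowest degree $n$ of $F|_\sigma$ at $v$, and let $a,b$ be the edge vectors of $\sigma$ at $v$. The form $f_n$ is non-negative on the cone spanned by $a$ and $b$, so it is positive at $w=a+jb$ for some $j\in\{1,\dots,d+1\}$. Put $w'=w+\eta b$. For small $\eta>0$, which in (2) can be taken of moderate bit length, all coefficients of
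\[
f_n(yw+zw')=f_n(w)(y+z)^n+O(\eta)
\]
are positive.

Let $\Sigma$ be the star with centre $v$ whose other vertices are one point on each of these rays and one point on each edge through $v$, all very close to $v$. Each $\sigma$ contributes three triangles to $\Sigma$. On the middle one, $F$ is zero or of the form $\sum_{i+j=n}y^iz^jp_{ij}(y,z)$ with $p_{ij}(0)>0$ and $\deg(p_{ij})\le d-n$. By Lemma~\ref{lem:const}, if $\Sigma$ is small enough, the coefficients of $F$ on the middle triangles are non-negative in every degree $D\ge d$.

For an edge $e$ of $\Delta$ through $v$, let $\Sigma_e$ consist of the edge $e\cap\Sigma$ and the triangles of $\Sigma$ containing it. If there are such triangles, then $\Sigma_e$ lies in a book with $p=v$ whose pages are spanned by $e$ and the adjacent rays. For small $\Sigma$, it lies in $\{x\in I,\ y\le 1\}$ for a good interval $I$ containing $0$. By Prop.~\ref{prop:book} or Prop.~\ref{prop:graph}, we thus have $F|_{\Sigma_e}\in P_D(\Sigma_e)$ for all $e$, with $D\ge d$ of the required size.

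Expand $F|_\Sigma$ in degree $D$ as in \eqref{eq:BB}, and let $F_e$ be the sum of the terms whose support lies in $\Sigma_e$. We claim that $F_e\in P_D(\Sigma)$. In the certificate on $\Sigma_e$, write each squared function as a form in the tent functions. Multiply each term by a power of $\sum_{u\in\Sigma_e}T_u$ to make it homogeneous of degree $D$. Read on $\Sigma$, this expression lies in $P_D(\Sigma)$. Every simplex of $\Sigma$ with all vertices in $\Sigma_e$ belongs to $\Sigma_e$. So by uniqueness of \eqref{eq:BB} on $\Sigma_e$, the expression equals $F_e$.

The coefficient of $T_v^D$ is $F(v)=0$. Every other monomial either has its support in exactly one $\Sigma_e$, or involves both outer vertices of a middle triangle. Therefore $F-\sum_eF_e$ has non-negative coefficients on $\Sigma$, and $F|_\Sigma\in P_D(\Sigma)$. The complex $\Sigma$ has at most $Cm$ simplices, however small it is.
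\end{proof}

\begin{Remark}
The subdivisions in Thms.~\ref{thm:pos} and \ref{thm:nonneg} depend on $F$. The bounds concern the degree and the number of simplices, and hence the dimensions of the semidefinite program that describes the certificates. We make no claim about the bit length of their real coefficients.
\end{Remark}

\section{Lower bounds}\label{sec:lower}

The lower bounds hold even without any continuity between the pieces. We say that a polynomial $F$ on an $n$-simplex $\sigma\subset\R^n$ has a \emph{certificate of type $(N,D)$} if $\sigma$ is the union of at most $N$ simplices $\tau$ of dimension $n$ with $F|_\tau\in P_D(\tau)$.

If $\sigma$ is a simplex of a complex $\Delta$, there is a simplicial retraction $\Delta\to\sigma$, which sends all other vertices to one vertex of $\sigma$. Pulling back $F$ preserves its degree and its range. A certificate of degree $D$ for the pullback, on a subdivision with $N$ simplices, restricts to one of type $(N,D)$. So the third theorem of the introduction follows from Cor.~\ref{cor:two} and Thm.~\ref{thm:three} below.

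We use the following classical inequalities for a polynomial $q$ of degree at most $n$ with $|q|\le1$ on $[a,b]$ (see \cite[\S5.1]{BE}):
\begin{itemize}
\item (Markov) $|q'|\le2n^2/(b-a)$ on $[a,b]$.
\item (Bernstein) $|q'(s)|\le n/\sqrt{(s-a)(b-s)}$ for $a<s<b$.
\item (Chebyshev) If $a>0$, then $|q(0)|\le\Bigl(\frac{\sqrt b+\sqrt a}{\sqrt b-\sqrt a}\Bigr)^n=\coth^n\bigl(\frac14\log\frac ba\bigr)$.
\end{itemize}
They extend to polynomials with values in a Euclidean space, by taking scalar products with unit vectors. We also use a consequence of the Remez inequality: if $\lambda\in\R[x]$ has degree at most $n\le3$ and its largest coefficient has absolute value $1$, then
\begin{equation}\label{eq:remez}
\{x\in[0,1]\ |\ |\lambda(x)|\le\rho\}\quad\text{has measure at most }C\rho^{1/n}.
\end{equation}

\begin{Thm}\label{thm:two}
Let $\delta>0$ be sufficiently small and $L=\log(1/\delta)$. On the triangle $\sigma$ with vertices $(\delta,0)$, $(1,0)$, $(\delta,1)$, consider the sextic
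\[
F=(xw-\delta^{60})^2+\delta^2w^3,\qquad w=y-x^2 .
\]
Then $F$ is strictly positive on $\sigma$, with $cL\le\log\kappa(F)\le CL$. If $F$ has a certificate of type $(N,D)$ with $N,D\le1/\delta$, then
\[
(2D+1)\log\coth\frac L{32N}\ \ge\ L .
\]
\end{Thm}

The idea is that a certificate near an arc of the parabola $w=0$ contains a very good polynomial approximation of $1/x$.

\begin{proof}
Put $\eta=\delta^{60}$. On $\sigma$ we have $\delta\le x\le1$ and $|w|\le1$. For $w\le0$, we get $F\ge x^2w^2+\eta^2-\delta^2|w|^3\ge\eta^2$. For $0\le w\le\eta/2$ we get $F\ge\eta^2/4$, and for $w\ge\eta/2$ we get $F\ge\delta^2\eta^3/8$. Moreover, $F=\eta^2$ for $w=0$, and $\frac12\le\max F\le2$. This proves the first claim.

The arc $\{(x,x^2)\ |\ \delta\le x\le\frac12\}$ lies in $\sigma$ and has measure $L-\log2$ with respect to $dx/x$. One of the $N$ triangles contains a part of measure at least $(L-\log2)/N$. Let it be given by $\ell_1,\ell_2,\ell_3\ge0$, where each $\ell_i$ is affine with largest coefficient of absolute value $1$. Write $\ell_i=\lambda_i(x)+b_iw$, with $\lambda_i(x)=\ell_i(x,x^2)$ and $|b_i|\le1$. By \eqref{eq:remez}, the part of the arc where some $|\lambda_i|\le\delta^4$ has measure at most $C\delta\le C/N$ with respect to $dx/x$. So $\{x\in[\delta,\frac12]\ |\ \lambda_1,\lambda_2,\lambda_3\ge\delta^4\}$ has measure at least $L/(2N)$. It has at most four components of positive length, and hence contains an interval $I=[a,b]$ with
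\[
\log(b/a)\ge L/(8N).
\]

On this triangle, $F=\sum_k\omega_kg_k^2$, where each $\omega_k$ is a product of distinct $\ell_i$. Let $g$ be the vector $(g_k)$, regarded as a polynomial in $x$ and $w$. For $x\in I$ and $|w|\le\delta^4/2$, we have $\ell_i\ge\delta^4/2$, and therefore
\begin{equation}\label{eq:g}
|g(x,w)|\le C\delta^{-6}\sqrt F .
\end{equation}
Since $D\le1/\delta$, Markov's inequality in $w$ gives $|\partial_w^jg|\le C\delta^{-6-6j}$ on this set for $j\le3$. Denote the coefficient of $w^j$ by an upper index $(j)$. The $\omega_k^{(j)}$ are bounded by $C$ on $I$.

Now evaluate \eqref{eq:g} at $w=0$, where $F=\eta^2$, and at $w=\eta/x$, where $F=\delta^2\eta^3/x^3$. This gives $|g^{(0)}|\le C\delta^{54}$ and $|g(x,\eta/x)|\le C\delta^{83}$. By Taylor's formula, $g(x,\eta/x)$ differs from $g^{(0)}+(\eta/x)g^{(1)}$ by at most $C\delta^{100}$. Hence
\begin{equation}\label{eq:g1}
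\bigl|g^{(1)}+\tfrac x\eta\,g^{(0)}\bigr|\le C\delta^{23}\qquad\text{on }I .
\end{equation}
Comparing coefficients of $w^3$ in $F=\sum_k\omega_kg_k^2$, we find
\[
\delta^2=\langle g^{(1)},p\rangle+\langle g^{(0)},p'\rangle ,
\]
where
\[
p_k=2\omega_k^{(0)}g_k^{(2)}+\omega_k^{(1)}g_k^{(1)},\qquad
p'_k=2\omega_k^{(0)}g_k^{(3)}+2\omega_k^{(1)}g_k^{(2)}+2\omega_k^{(2)}g_k^{(1)}+\omega_k^{(3)}g_k^{(0)} .
\]
On $I$ we have $|p|\le C\delta^{-18}$ and $|p'|\le C\delta^{-24}$. Together with \eqref{eq:g1}, this shows that the polynomial
\[
q(x)=1+\frac x{\eta\delta^2}\,\langle g^{(0)},p\rangle
\]
satisfies $|q|\le C\delta^3\le\delta$ on $I$. It has degree at most $2D+1$, and $q(0)=1$. Chebyshev's inequality gives $1\le\delta\coth^{2D+1}(L/(32N))$, as claimed.
\end{proof}

\begin{Cor}\label{cor:two}
Every certificate of type $(N,D)$ for this $F$ satisfies $ND^2\ge cL^3$. If $N,D\le1/\delta$, then moreover
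\[
N\ge\frac L{32}\bigl(e^{L/(2D+1)}-1\bigr)\qquad\text{and}\qquad2D+1\ge\frac L2\bigl(e^{L/(16N)}-1\bigr).
\]
\end{Cor}

\begin{proof}
The first claim is trivial if $N$ or $D$ exceeds $1/\delta$. Otherwise use $\log\coth t\le\log(1+1/t)\le t^{-1/2}$ and $\log\coth t\le2/(e^{2t}-1)$.
\end{proof}

\begin{Remark}
In particular, $N\le C\Lambda L$ forces $D\ge cL/\log\Lambda$. So for fixed $d\ge6$, the degree in Thm.~\ref{thm:pos} has the optimal order for every $\Lambda$.
\end{Remark}

For dimension three, fix a positive definite form $P(t,u,v)$ of degree $6$ with integer coefficients that is not a sum of squares. For example, add a small multiple of $t^6+u^6+v^6$ to the Motzkin form and clear denominators. Let $\sigma$ be the tetrahedron $\{x,y,z\ge0,\ x+y+z\le3\}$.

\begin{Thm}\label{thm:three}
For $0<t\le1$, the polynomial $F_t=P(t,y-x^2,z-x^3)$ is strictly positive on $\sigma$, with $ct^{-6}\le\kappa(F_t)\le Ct^{-6}$. Every certificate of type $(N,D)$ for $F_t$ satisfies $N^3D\ge c/t$. The non-negative polynomial $P(x^4,y-x^2,z-x^3)$ has no certificate of any type on $\sigma$.
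\end{Thm}

For $t=2^{-\beta}$, the coefficients of $F_t$ have bit length $O(\beta)$, so the lower bound is exponential in the length of the input.

\begin{Lemma}\label{lem:disc}
Suppose that $P(1,u,v)=\sum_k\omega_kg_k^2$ with $\deg(g_k)\le D$, where each $\omega_k$ is a product of at most four affine functions that are positive at $0$ and non-negative on the disc of radius $R$ around $0$. Then $D\ge cR$.
\end{Lemma}

\begin{proof}
Otherwise there is a sequence of such identities with $D/R\to0$, and hence $R\to\infty$. Scale the affine functions to have value $1$ at $0$. Put $g=(g_k)$ and $\zeta=(u,v)$. For $|\zeta|\le R$, we have
\[
(1-|\zeta|/R)^4|g(\zeta)|^2\le P(1,\zeta)\le(1+|\zeta|/R)^4|g(\zeta)|^2 .
\]
So $|g(\zeta)|^2\to P(1,\zeta)$ for every $\zeta$, and $|g(\zeta)|\le C(1+|\zeta|)^3$ for $|\zeta|\le R/2$.

Fix a line with arc length parameter $s$. The constants in this paragraph may depend on it. On the line, write $g=g_*(s)+s(s^2-1)h(s)$ with $\deg(g_*)\le2$. The coefficients of $g_*$ are bounded, by interpolation at $0,\pm1$. Hence $|h(s)|\le C$ for $2\le|s|\le R/4$, once $R$ is large. Let $S$ be the maximum of $|h|$ on $|s|\le R/4$. Bernstein's inequality gives $|h'(s)|\le CSD/R$ for $|s|\le R/8$, so that $S\le C+CSD/R$. Thus $S$ is bounded, and $h'\to0$ uniformly on compact sets. On the line, $g$ therefore differs at each point by $o(1)$ from the cubic $g_*+s(s^2-1)h(0)$, which has bounded coefficients.

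Let $K(\zeta,\zeta')$ be the limit of $\langle g(\zeta),g(\zeta')\rangle$ along a non-principal ultrafilter. This is a positive semidefinite kernel with $K(\zeta,\zeta)=P(1,\zeta)$. By the above, it is a polynomial of degree at most $3$ in each of its four variables separately, and hence a polynomial. Its matrix with respect to the monomials in $\zeta$ and $\zeta'$ is positive semidefinite. So $P(1,u,v)$ is a sum of squares, and then so is $P$, a contradiction.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:three}]
The curve $(x,x^2,x^3)$, $0\le x\le1$, lies in $\sigma$. Since $P$ is positive definite, this gives the bounds on $\kappa(F_t)$.

Consider a tetrahedron $\tau=\{\ell_1,\dots,\ell_4\ge0\}$ occurring in a certificate, where each $\ell_i$ has largest coefficient of absolute value $1$. Put $\lambda_i(x)=\ell_i(x,x^2,x^3)$, and suppose that $\lambda_i(x_*)\ge\rho>0$ for all $i$. Substitute
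\[
x=x_*,\qquad y=x_*^2+tu,\qquad z=x_*^3+tv .
\]
Then $F_t$ becomes $t^6P(1,u,v)$, and the $\ell_i$ are non-negative on the disc of radius $\rho/(2t)$. Lemma~\ref{lem:disc} gives $D\ge c\rho/t$.

One of the $N$ tetrahedra contains the points of the curve for a set of parameters of measure at least $1/N$. By \eqref{eq:remez}, this set contains a point $x_*$ with $\lambda_i(x_*)\ge cN^{-3}$ for all $i$. Hence $N^3D\ge c/t$.

Now suppose that $P(x^4,y-x^2,z-x^3)$ has a certificate. One of its tetrahedra contains the points of the curve for a sequence of positive parameters $x_*\to0$. The $\lambda_i$ are non-zero polynomials of degree at most $3$ and are non-negative at these points. So $\lambda_i(x_*)\ge c'x_*^3$ for small $x_*$, with $c'>0$ depending on the tetrahedron. The same substitution with $t=x_*^4$ gives $D\ge cc'/x_*$. This is impossible as $x_*\to0$.
\end{proof}

\end{document}
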